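\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Symp}{\mathrm{Symp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{One neuron is enough: Universal approximation by\\ recurrent SympNets of minimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic networks (SympNets) approximate Hamiltonian flows when their size is allowed to grow. Since a SympNet maps phase space to itself, it can also be applied repeatedly with the same weights. We ask how small a SympNet can be if its iterates are to be universal, and we find the exact answer for both standard architectures with the sigmoid activation. For LA-SympNets, one neuron suffices in every dimension: each smooth symplectic diffeomorphism of $\R^{2d}$ is approximated on compact sets, with any number of derivatives, by iterates of one-neuron networks. No hidden variables, input layer or output layer are used. For G-SympNets, $2d+2$ neurons are necessary and sufficient. In particular, a 14-parameter network of the size originally used to learn the pendulum is universal under iteration. In the proof the neuron acts as a wall against which the whole input region bounces. We program the successive collisions by Diophantine approximation and show that they generate all symplectic dynamics.
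\end{abstract}

\section{Introduction}

A universal approximation theorem usually trades size for accuracy: a smaller error requires more neurons and more parameters. A network that represents a dynamical system has a second resource, because its output can be fed back as its input. In this work we study how far iteration can replace size in networks that preserve the symplectic structure.

We begin with some notation. Points of $\R^{2d}$ are written as $x=(p,q)$ with $p,q\in\R^d$, and
\[
J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.
\]
\begin{definition}
A smooth map $F$ of $\R^{2d}$ is symplectic if $DF^TJ\,DF=J$ everywhere. The group of $C^\infty$ symplectic diffeomorphisms of $\R^{2d}$ is denoted by $\Symp$.
\end{definition}
The main examples are the flow maps $\phi_H^t$ of Hamiltonian systems $\dot x=J^{-1}\nabla H(x)$.

\citet{jin2020} introduced SympNets to learn such maps. They proved approximation theorems for two classes, the LA-SympNets and the G-SympNets, with no bound on the size of the network. They also made two practical observations. An LA-SympNet with only 14 parameters gave their best results for the pendulum, and a SympNet can be used as a recurrent network as it stands. Together these suggest a question. \emph{Is a SympNet of some fixed small size already universal when it is iterated, and if so, what is the smallest such size?}

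The closest earlier result is due to \citet{turaev2003}. He showed that every element of $\Symp$ is approximated on compact sets by iterates of H\'enon-like maps $(x,y)\mapsto(y+\eta,-x+\nabla V(y))$ with polynomial $V$. The weights are thus shared between the steps, but the target is stored in $V$, whose degree is unbounded. The approximation theorems of \citet{jin2020} and the H\'enon networks of \citet{burby2020} rest on this work. The later density theorems of \citet{berger2022} and \citet{tapley2024} use an unbounded number of different layers.

Outside the symplectic setting, \citet{lin2018} proved universality for residual networks with one neuron per layer, each layer having its own weights. \citet{cai2023} found a finite set of maps whose compositions are universal, so that the target is stored in the order of the factors. Networks of fixed size can be universal for specially chosen activations \citep{maiorov1999,yarotsky2021}. Nearest to our question, \citet{zhang2023} showed that the iterates of one ReLU block of fixed size approximate continuous functions on $[0,1]^d$, with an explicit rate. For $L^p$ approximation their block has width $69d+48$ and depth 5. It acts on $\R^{5d+5}$ and is placed between an input map and an output map. A SympNet has no such extra coordinates to serve as memory, and it is invertible and volume preserving at every step.

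We show that these restrictions do not prevent universality, even at the smallest size. Our results, for the ordinary sigmoid, are as follows.
\begin{itemize}
\item For every $d\ge1$, the iterates of LA-SympNets with \emph{one} neuron are dense in $\Symp$, in every $C^r$ norm on compact sets. An explicit family with $3d+3$ real parameters suffices.
\item The iterates of G-SympNets with $2d+2$ neurons, arranged in two modules, are dense in the same sense.
\item Both numbers are optimal.
\item The pendulum architecture with 14 parameters is universal under iteration.
\end{itemize}

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:arch} describes the networks. The theorems are given in Section~\ref{sec:theory} and applied to the pendulum architecture in Section~\ref{sec:pend}. Section~\ref{sec:sum} is a summary. The longer proofs are in Appendix~\ref{app}.

\section{Problem setup}\label{sec:setup}

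For smooth maps of $\R^{2d}$ we write $f_k\to f$ if $\norm{f_k-f}_{C^r(\mathcal K)}\to0$ for every $r$ and every compact set $\mathcal K$. Limits, closures and density refer to this topology. It is metrizable, composition is continuous, and inversion is continuous on $\Symp$. We write $\B_\rho$ for the closed ball of radius $\rho$ about the origin, $\tau_z(x)=x+z$ for a translation, and $\psi^n$ for the $n$-th iterate of $\psi$.

\begin{definition}
A family $\mathcal F\subset\Symp$ is \textbf{recurrently universal} if for every $F\in\Symp$, compact $\mathcal K\subset\R^{2d}$, $r\ge0$ and $\delta>0$ there are $\psi\in\mathcal F$ and $n\ge1$ such that
\[
\norm{\psi^n-F}_{C^r(\mathcal K)}<\delta .
\]
\end{definition}

In terms of learning, one time step of the data is modelled by $n$ identical substeps. The maps $\psi^n$ and $F$ are compared in the original coordinates. The weights have to depend on the target, since the iterates of a single map commute and cannot be dense in $\Symp$. The architecture will depend only on $d$.

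\section{Architecture}\label{sec:arch}

Throughout the paper, $\sigma(y)=1/(1+e^{-y})$.

\subsection{Modules and neurons}

We recall the modules of \citet{jin2020}. A \textbf{linear module} is a product of unit triangular symplectic matrices, called its sublayers, followed by a translation. Every affine symplectic map is a linear module (\citealp{jtz2020}; see also \citealp[Theorem 3]{jin2020}). The upper \textbf{activation modules} and upper \textbf{gradient modules} are, respectively,
\[
(p,q)\mapsto\big(p+\mathrm{diag}(a)\sigma(q),\,q\big),\qquad
(p,q)\mapsto\big(p+K^T\mathrm{diag}(a)\sigma(Kq+b),\,q\big).
\]
The lower modules update $q$ from $p$ in the same way. The width of a gradient module is the number of rows of $K$. An LA-SympNet alternates linear and activation modules, and a G-SympNet is a composition of gradient modules.

\begin{definition}
The \textbf{number of neurons} of a SympNet is the total number of nonzero entries in the vectors $a$ of its modules.
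\end{definition}

For $w\in\R^{2d}\setminus\{0\}$ and $a,b\in\R$, let
\[
\mathcal N_{w,a,b}(x)=x+a\,\sigma(w^Tx+b)\,J^{-1}w .
\]
If $A$ is a symplectic matrix, then
\begin{equation}\label{eq:conj}
A^{-1}\circ\mathcal N_{w,a,b}\circ A=\mathcal N_{A^Tw,a,b}.
\end{equation}
Symplectic matrices act transitively on nonzero vectors. Hence $\mathcal N_{w,a,b}$ is conjugate, by a linear module, to the activation module $(p,q)\mapsto(p-a\sigma(q_1)e_1,q)$. Composing $\mathcal N_{w,a,b}$ with affine symplectic maps therefore gives an LA-SympNet with one neuron.

\subsection{Wall networks}

We fix frequencies once and for all. For $d=1$ let $\omega_1=1$. For $d\ge2$ choose $0<\omega_1<\dots<\omega_d<\pi$ such that $\omega_1,\dots,\omega_d,2\pi$ are linearly independent over $\mathbb Q$. Put
\[
\Omega=\mathrm{diag}(\omega_k),\qquad B(p,q)=(-\Omega q,\Omega p),\qquad U(t)=e^{tB}.
\]
The matrix $U(t)$ rotates the plane $(p_k,q_k)$ by the angle $\omega_kt$. It is orthogonal and symplectic, and it commutes with $J$.

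\begin{definition}
Let $h,a>0$, $b\in\R$, $c\in(0,\infty)^d$ and $z\in\R^{2d}$, and put $w=(0,c)$. The \textbf{wall network} with these parameters is $\psi=\tau_z^{-1}\circ\Theta\circ\tau_z$, where
\begin{equation}\label{eq:theta}
\Theta=U(h/2)\circ\mathcal N_{w,a,b}\circ U(h/2).
\end{equation}
\end{definition}

A wall network is a one-neuron LA-SympNet with $3d+3$ parameters. The map $\Theta$ is one step of the Strang splitting method for the Hamiltonian
\[
\frac12\sum_k\omega_k(p_k^2+q_k^2)+\frac ah\log\big(1+e^{c^Tq+b}\big),
\]
which describes harmonic oscillators with a soft wall at $c^Tq+b=0$.

\subsection{Exponential kicks}

For $\kappa>0$ and $\alpha\in\R$, we call the symplectic map
\[
E_{w,\kappa,\alpha}(x)=x+\big(\kappa e^{w^Tx}+\alpha\big)J^{-1}w
\]
an \textbf{exponential kick}. It obeys the same conjugation rule \eqref{eq:conj}. Kicks arise from the tails of the sigmoid, because $a\,\sigma(y-\log(a/\kappa))\to\kappa e^y$ as $a\to\infty$. Let
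\[
\Lambda=\{(p,q):p_k^2+q_k^2=1\text{ for all }k\}.
\]
For $\varepsilon>0$ we denote by $\mathcal W_\varepsilon$ the set of finite compositions of kicks $E_{w,\kappa,\alpha}$ with $w\in\varepsilon\Lambda$.

\section{Theory of recurrent SympNets}\label{sec:theory}

\subsection{Algebraic properties}

The set $\mathcal W_\varepsilon$ is a semigroup. We are not given the inverses of its generators, since a single neuron supplies only one sign of $\kappa$. This restriction disappears in the limit $\varepsilon\to0$.

\begin{theorem}[Generation by kicks]\label{thm:gen}
For every $F\in\Symp$ there are $W_\varepsilon\in\mathcal W_\varepsilon$, $\varepsilon>0$, such that $W_\varepsilon\to F$ as $\varepsilon\to0$.
\end{theorem}

The proof, in Appendix~\ref{app:gen}, obtains the inverses from a relation of order six between two linear shears. Its last steps follow the familiar method of generating flows from shears \citep{andersen1992,turaev2003,berger2022}.

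\subsection{Approximation properties}

\begin{theorem}[Approximation theorem for recurrent LA-SympNets]\label{thm:LA}
For every $d\ge1$, the wall networks are recurrently universal. In particular, so are the LA-SympNets with one neuron.
\end{theorem}

A network without neurons is affine, and so are its iterates. One neuron is therefore the minimum.

\begin{theorem}[Approximation theorem for recurrent G-SympNets]\label{thm:G}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] The G-SympNets formed by one upper and one lower gradient module, each of width $d+1$, are recurrently universal.
\item[(ii)] If $\psi$ is a G-SympNet of any depth with at most $2d+1$ neurons, then
\[
\max_{|x|\le1}|\psi^n(x)+x|\ge2\qquad\text{for all }n\ge1 .
\]
\end{enumerate}
Hence G-SympNets with at most $k$ neurons are recurrently universal if and only if $k\ge2d+2$.
\end{theorem}

\begin{proof}[Proof of (ii)]
Either the upper modules or the lower modules contain at most $d$ neurons in total. By symmetry, assume it is the upper ones. Since $\sigma>0$, each of these neurons adds to $p$ a positive multiple of a fixed vector. At most $d$ vectors in $\R^d$ always lie in a half-space $\{y:e^Ty\ge0\}$ with $|e|=1$: take $e$ orthogonal to them if they do not span, and proportional to a dual basis vector if they do. Thus no module decreases $e^Tp$. At $x=(e,0)$, the component of $\psi^n(x)+x$ along $(e,0)$ is therefore at least $2$. Finally, $-\id\in\Symp$.
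\end{proof}

Theorem~\ref{thm:LA} and Theorem~\ref{thm:G}(i) are proved in Appendix~\ref{app}. The mechanism is the following. The input region travels along a very large periodic orbit which repeatedly hits the wall. Near the wall, one step is much longer than both the input region and the transition zone of the sigmoid. At most steps the neuron is therefore saturated, and the region moves almost rigidly. If a step lands at the right place in a tail of the sigmoid, the region receives an exponential kick. We show that finitely many parameters can prescribe arbitrarily many of these landings while keeping the orbit periodic.

The idea of carrying a ball through a sequence of sites, each applying one factor of the target, goes back to \citet{ruelle1971} and also appears in \citet{turaev2003}. The use of equidistribution on a torus to store many numbers in a few weights is familiar from \citet{yarotsky2021}. In our setting all sites lie on one wall, and the periodicity needed for equidistribution comes from the time step.

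\begin{corollary}\label{cor}
Let $\mathcal F$ be the family in Theorem~\ref{thm:LA} or in Theorem~\ref{thm:G}(i), let $\mathcal K$ be compact, and let $r\ge0$.
\begin{enumerate}
\item[(i)] Every $C^r(\mathcal K)$ limit of sigmoid SympNets of arbitrary size is a $C^r(\mathcal K)$ limit of iterates of networks in $\mathcal F$.
\item[(ii)] Let $H$ be smooth on an open subset of $\R^{2d}$, let $t>0$ and $k_0\ge1$, and suppose that the trajectories starting in $\mathcal K$ exist up to time $k_0t$. For every $\delta>0$ there are $\psi\in\mathcal F$ and $n\ge 1$ with
$\norm{\psi^{kn}-\phi_H^{kt}}_{C^r(\mathcal K)}<\delta$ for $k=1,\dots,k_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) holds because sigmoid SympNets belong to $\Symp$. For (ii), multiply $H$ by a compactly supported function equal to $1$ near these trajectories. The new time-$t$ map is in $\Symp$. Apply the theorems to it and use the continuity of composition.
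\end{proof}

\section{The pendulum architecture}\label{sec:pend}

The smallest network in Table~1 of \citet{jin2020} has $d=1$, three linear modules with two sublayers each, and two activation modules. It has $3\cdot4+2=14$ parameters. We take the first sublayer of each linear module, and the first activation module, to be upper.

\begin{corollary}
The networks with this architecture are recurrently universal on $\R^2$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:LA} uses only wall networks with $0<h<1$, and we show that each of these has the stated architecture. Write it as $A\circ\mathcal N_{w',a,b'}$, where $A$ is affine symplectic and $w'=U(-h/2)w$. The first entry of $w'$ is nonzero. The first linear module $v_1$ has the matrix
\[
\begin{pmatrix}1&0\\s_2&1\end{pmatrix}\begin{pmatrix}1&s_1\\0&1\end{pmatrix}
=\begin{pmatrix}1&s_1\\s_2&1+s_1s_2\end{pmatrix},
\]
so we can arrange that the $q$-component of $v_1(x)$ is $w'^Tx+b'$. Then $v_1\circ\mathcal N_{w',a,b'}\circ v_1^{-1}$ is an upper activation module. Set the second activation module equal to the identity. The remaining two linear modules contain four alternating triangular factors, and such products exhaust $SL_2(\R)$. They can therefore realize $A\circ v_1^{-1}$.
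\end{proof}

\section{Summary}\label{sec:sum}

Under iteration, one sigmoid neuron makes LA-SympNets universal, and exactly $2d+2$ neurons are needed for G-SympNets. These minimal networks approximate everything that sigmoid SympNets of unbounded size approximate. Consequently, a small parameter count does not by itself restrict the dynamics that a recurrent SympNet can fit. Any explanation of generalization by small size must also take account of the number of substeps, the magnitude of the weights, or the training method.

The results concern expressivity only. The construction uses very large and finely tuned weights and very many iterations. We prove no approximation rate and do not claim that training finds these networks. It would be interesting to determine the least number of iterations for a given accuracy, and to decide whether the same neuron counts suffice with bounded weights.

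\appendix
\section{Proofs of the approximation theorems}\label{app}

\subsection{Preliminary lemmas}

The first lemma collects standard facts.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] Let $g_{v,1},\dots,g_{v,n_v}$ be smooth maps with $\sum_i\norm{g_{v,i}-\id}_{C^r(\B_\rho)}\to0$ as $v\to\infty$, for all $r$ and $\rho$. Then $g_{v,n_v}\circ\dots\circ g_{v,1}\to\id$.
\item[(b)] Let $g_\delta(x)$ be smooth in $(\delta,x)$, with $g_0=\id$ and $\partial_\delta g_\delta|_{\delta=0}=J^{-1}\nabla H$. If $\delta\downarrow0$ and $k\delta\to t\ge0$, then $g_\delta^k\to\phi_H^t$ in $C^r$, for every $r$, on every closed ball whose trajectories exist up to time $t$.
\item[(c)] On any given ball, a map $F\in\Symp$ agrees with the time-one map of a compactly supported, time-dependent Hamiltonian.
\end{enumerate}
\end{lemma}

\begin{proof}
A smooth map acts by composition on $r$-jets. In (a), $g_{v,i}$ moves the jets in a bounded set by at most a constant times $\norm{g_{v,i}-\id}_{C^r(\B_\rho)}$, for a suitable $\rho$. By induction on $i$, the jets of the partial compositions stay in a bounded set, and their total displacement tends to zero. In (b), the action of $g_\delta$ on jets is a consistent one-step method for the variational equations, so the classical convergence theorem applies \citep[Section II.3]{hairer1993}. For (c), the maps $x\mapsto(F(tx)-F(0))/t$, together with a path of affine symplectic maps, join $F$ smoothly to the identity in $\Symp$. This path is Hamiltonian since $\R^{2d}$ is simply connected. Cut off its Hamiltonian outside the region swept out by the ball.
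\end{proof}

The second lemma is a quantitative form of Weyl's criterion.

\begin{lemma}\label{lem:weyl}
For integers $l\ge1$ and $A\ge0$ there is a constant $C$ with the following property. Let $0<\delta<1/2$, and let $\mu$ be a probability measure on $\R^l$ such that
\[
\Big|\int e^{2\pi\ii k^Tt}\,d\mu(t)\Big|\le\eta\,|k|^A\quad\text{for all }k\in\Z^l\setminus\{0\},
\qquad\text{where } C\eta<\delta^{\,l+A+1}.
\]
Then, for every $t^*\in\R^l$, the $\delta$-neighbourhood of $t^*+\Z^l$ has positive measure.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be smooth, supported in the open unit ball, with integral $1$. Let $\varphi_\delta$ be the $\Z^l$-periodization of $\delta^{-l}\varphi((t-t^*)/\delta)$. Its mean is $1$, and its $k$-th Fourier coefficient is $O((\delta|k|)^{-l-A-1})$. Hence $\int\varphi_\delta\,d\mu\ge1-C\eta\,\delta^{-l-A-1}>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

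Fix a metric for the topology. Let $\mathcal S$ be the set of $F\in\Symp$ whose distance from $\mathcal W_\varepsilon$ tends to zero as $\varepsilon\to0$. This set is closed in $\Symp$ and stable under composition. We must show that $\mathcal S=\Symp$.

\emph{Step 1: translations.} For $\lambda\in\Lambda$ and $s\in\R$, the kick $E_{\varepsilon\lambda,1,s/\varepsilon}$ tends to the translation by $sJ^{-1}\lambda$. Since $\Lambda$ spans $\R^{2d}$, all translations belong to $\mathcal S$.

\emph{Step 2: linear shears.} For $\lambda\in\Lambda$ and $s>0$ put
\[
T^\varepsilon_{\lambda,s}(x)=E_{\varepsilon\lambda,\,s/\varepsilon^2,\,-s/\varepsilon^2}(x)
=x+s\,\frac{e^{\varepsilon\lambda^Tx}-1}{\varepsilon}\,J^{-1}\lambda .
\]
The right side extends smoothly to all $\varepsilon\in\R$, and $T^{-\varepsilon}_{\lambda,s}=T^\varepsilon_{-\lambda,s}$. Its value at $\varepsilon=0$ is
\[
T_{\lambda,s}(x)=x+s(\lambda^Tx)J^{-1}\lambda,
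\]
which therefore lies in $\mathcal S$ for $s>0$.

Let $\lambda'=J\lambda\in\Lambda$, and note that $|\lambda|^2=d$. The maps $T_{\lambda,1/d}$ and $T_{\lambda',1/d}$ preserve the plane spanned by $\lambda,\lambda'$ and fix its orthogonal complement pointwise. In the coordinates $(\lambda^Tx,\lambda'^Tx)$ their matrices are
$\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The product has determinant $1$ and trace $1$, so
\begin{equation}\label{eq:six}
(T_{\lambda',1/d}\,T_{\lambda,1/d})^6=\id .
\end{equation}
Thus $T_{\lambda,-1/d}\in\mathcal S$, and hence $T_{\lambda,s}\in\mathcal S$ for all real $s$.

\emph{Step 3: cubic Hamiltonians.} Let $g_\varepsilon$ be the product \eqref{eq:six} with each of its twelve factors $T$ replaced by $T^\varepsilon$. Let $\tilde g_\varepsilon$ be the same product with $T^\varepsilon$ in the rightmost position and $T^{-\varepsilon}$ in the other eleven. Both lie in $\mathcal W_\varepsilon$ for $\varepsilon>0$, and both equal the identity at $\varepsilon=0$.

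The derivative of $g_\varepsilon$ at $\varepsilon=0$ is a sum of twelve terms, one for each factor. By \eqref{eq:six}, the rightmost factor contributes
\[
T_{\lambda,1/d}^{-1}\,\partial_\varepsilon T^\varepsilon_{\lambda,1/d}(x)\big|_{\varepsilon=0}=\frac1{2d}(\lambda^Tx)^2J^{-1}\lambda .
\]
For $\tilde g_\varepsilon$ this term is the same, while the other eleven change sign. The derivative of $g_\varepsilon\circ\tilde g_\varepsilon$ is therefore the Hamiltonian vector field of $(\lambda^Tx)^3/(3d)$. By Lemma~\ref{lem:std}(b), its flow lies in $\mathcal S$ for positive times. Replacing $\lambda$ by $-\lambda$ gives the negative times.

\emph{Step 4: polynomials.} Let $\mathcal P$ be the linear span of the polynomials whose flows are complete and lie in $\mathcal S$ for all times. We use two properties of $\mathcal P$.
\begin{itemize}
\item If $H\in\mathcal P$, then $\phi_H^t$ is approximated by elements of $\mathcal S$ on every closed ball where it is defined. This is Lemma~\ref{lem:std}(b), applied to the composition of the flows of the summands. In particular, a complete flow of $H\in\mathcal P$ lies in $\mathcal S$.
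\item If $g$ is a polynomial map with $g,g^{-1}\in\mathcal S$, then $\mathcal P\circ g\subset\mathcal P$. Indeed, $\phi_{H\circ g}^t=g^{-1}\circ\phi_H^t\circ g$.
\end{itemize}

By Step 2, $(\lambda^Tx)^2\in\mathcal P$ for $\lambda\in\Lambda$. Composing with $T_{\lambda'',1}$ shows that $(\lambda^Tx)(\lambda''^Tx)\in\mathcal P$ for every $\lambda''\in\Lambda$ with $\lambda^TJ^{-1}\lambda''\ne0$. Such pairs are dense in the torus $\Lambda\times\Lambda$, and $\Lambda$ spans $\R^{2d}$. Hence $\mathcal P$ contains all quadratic forms, and $\mathcal S$ contains all affine symplectic maps. Step 3 now gives $(w^Tx)^3\in\mathcal P$ for every $w$.

Suppose that $p_1^k\in\mathcal P$. Composing with the flow of $q_1^3$ gives $(p_1+tq_1^2)^k\in\mathcal P$ for all $t$. The coefficient of $t^k$, which is $q_1^{2k}$, then belongs to $\mathcal P$. Translations and linear maps yield $(w^Tx)^j\in\mathcal P$ for all $w$ and all $j\le2k$. Powers of linear forms span the polynomials, so by induction $\mathcal P$ contains every polynomial.

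\emph{Step 5: conclusion.} A compactly supported smooth Hamiltonian can be approximated by polynomials in any $C^r$ norm on any ball. By Step 4 its flow belongs to $\mathcal S$. The same holds for compactly supported time-dependent Hamiltonians, by freezing them on short time intervals. Lemma~\ref{lem:std}(c) gives $\mathcal S=\Symp$. \qed

\subsection{Reference orbits}

Fix $c\in(0,\infty)^d$, and put $w=(0,c)$ and $X=J^{-1}w=(-c,0)$. Replacing the output of the neuron in \eqref{eq:theta} by a constant $f$ gives the isometry
\[
S_f(z)=U(h/2)\big(U(h/2)z+fX\big).
\]
In what follows, $v$ tends to infinity through the odd integers. It is proportional to the distance travelled in one step near the wall. Constants, including those in $O(\cdot)$, do not depend on $v$.

\begin{definition}\label{def:ref}
A \textbf{reference orbit} consists, for each large $v$, of integers $N$ and $n$, a bias $b$, points $z_0,\dots,z_n$, and labels $u_i\in\{0,1\}$, $\beta_i\in\R$ for $0\le i<n$. We put
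\[
h=1/N,\qquad a=vN,\qquad y_i=w^TU(h/2)z_i+b,
\]
and require the following for some constants $C$ and $\bar t$.
\begin{enumerate}
\item[(R1)] $v^2\le N\le v^C$, $nh\to\bar t$, and $|z_i|\le Ca$.
\item[(R2)] $\sum_i|z_{i+1}-S_{au_i-\beta_i}(z_i)|\to0$.
\item[(R3)] There are \textbf{active} steps $i_1<\dots<i_M$ such that $M$, $u_{i_j}$ and $\alpha_j:=\beta_{i_j}$ do not depend on $v$. For some constants $t_j$ and $\kappa_j>0$,
\[
i_jh\to t_j,\qquad(2u_{i_j}-1)\,y_{i_j}=\log(a/\kappa_j)+o(1).
\]
\item[(R4)] All other steps are \textbf{quiet}, that is, $\beta_i=0$ and $(2u_i-1)y_i\ge v/C$.
\end{enumerate}
The orbit is \textbf{closed} if $z_n=z_0$. Its \textbf{word} is the map
\begin{equation}\label{eq:word}
W=U(\bar t-t_M)\,E_M\,U(t_M-t_{M-1})\cdots E_1\,U(t_1)=U(\bar t)\,\hat E_M\cdots\hat E_1 .
\end{equation}
Here $E_j=E_{w,\kappa_j,\alpha_j}$ if $u_{i_j}=0$, and $E_j=E_{-w,\kappa_j,-\alpha_j}$ if $u_{i_j}=1$. The kick $\hat E_j$ is $E_j$ with $w$ replaced by $U(-t_j)w$.
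\end{definition}

The perturbation $e_v$ in the next lemma is needed only for G-SympNets.

\begin{lemma}\label{lem:shadow}
Consider a reference orbit with word $W$, and let $\Theta$ be the map \eqref{eq:theta} with its parameters. Let $e_v$ be smooth maps with $N\norm{e_v}_{C^r(\B_{\rho a})}\to0$ for all $r$ and $\rho$. Put $\widetilde\Theta=\Theta\circ(\id+e_v)$. Then
\[
\tau_{z_n}^{-1}\circ\widetilde\Theta^{\,n}\circ\tau_{z_0}\to W .
\]
\end{lemma}

\begin{proof}
After $i$ steps, use the coordinate $\xi$ defined by $x=z_i+U(ih)\xi$. In these coordinates, step $i$ is a composition of three maps. The first is
\[
\xi\mapsto\xi+U(-ih)\,e_v(z_i+U(ih)\xi).
\]
The second is
\[
g_i(\xi)=\xi+\Big(a\big(\sigma(y_i+w_i^T\xi)-u_i\big)+\beta_i\Big)J^{-1}w_i,
\qquad w_i=U\big(-(i+\tfrac12)h\big)w .
\]
The third is a translation whose length is the $i$-th term in (R2). By (R1), (R2) and the assumption on $e_v$, the $C^r(\B_\rho)$ distances of all the first and third maps from the identity have a sum that tends to zero.

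For each $k\ge0$ we have $\sigma^{(k)}(y)=e^y(1+O(e^y))$ as $y\to-\infty$. Also $\sigma(y)-1=-\sigma(-y)$. At a quiet step it follows that $\norm{g_i-\id}_{C^r(\B_\rho)}=O(ae^{-v/C})$. Since $n$ and $a$ grow only polynomially in $v$, the sum of these distances also tends to zero. At the active step $i_j$, the same asymptotics and (R3) give $g_{i_j}\to\hat E_j$.

By Lemma~\ref{lem:std}(a), each of the $M+1$ blocks of maps separated by the $g_{i_j}$ tends to the identity. The whole composition therefore tends to $\hat E_M\cdots\hat E_1$. Returning to the coordinate $x-z_n$ adds the factor $U(nh)\to U(\bar t)$.
\end{proof}

We shall construct reference orbits in continuous time. Let $Z(t)$ solve $\dot Z=BZ$, except for jumps by $(au_i-\beta_i)X$ at the \emph{sampling times} $(i+\frac12)h$. Then $z_i=Z(ih)$ satisfies (R2) with every term equal to zero. The \emph{height}
\[
y(t)=w^TZ(t)+b
\]
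is continuous because $w^TX=0$, and $y_i$ is its value at the $i$-th sampling time.

\subsection{Closed orbits for $d\ge2$}

\begin{lemma}\label{lem:high}
If $d\ge2$, the words of closed reference orbits are dense in $\Symp$.
\end{lemma}

\begin{proof}
We perturb an orbit that hits the wall once in each unit of time. The vector $c$ is chosen so that a certain oscillation of the collision times leaves the heights unchanged to first order. We use that oscillation to move all the collisions onto sampling times.

\emph{Step 1: choice of the word.} Let $\mathcal U\subset\Symp$ be open and nonempty. Choose an infinite set of primes $L$ along which $U(L)$ converges to a limit $U_\infty$. By Theorem~\ref{thm:gen} there are $\varepsilon>0$ and $W_0\in\mathcal W_\varepsilon$ with $U_\infty W_0\in\mathcal U$.

Take at first $c=(\varepsilon,\dots,\varepsilon)$. By Kronecker's theorem, every tail of the sequence $-U(\frac12-j)w$, $j\ge1$, is dense in $\varepsilon\Lambda$. After a small change of its directions we may thus assume that
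\[
W_0=W_0(c)=\prod_{j\in\mathcal I}E_{-U(1/2-j)w,\,\kappa_j,\,-\alpha_j}.
\]
Here $\mathcal I$ is a finite set of positive integers, and larger indices stand to the left.

Consider the function
\[
\chi_c(\theta)=\sum_{k=1}^d\frac{c_k^2\,\omega_k}{\cos\theta-\cos\omega_k}.
\]
It runs from $-\infty$ to $+\infty$ on $(\omega_1,\omega_2)$, so it has a zero $\nu_0$ there. For a large prime $L$ in our set, let $\nu\in\frac{2\pi}L\Z$ be nearest to $\nu_0$. The equation $\chi_c(\nu)=0$ is affine in $c_1^2$, with a coefficient bounded away from zero. It can be solved by a change of $c_1$ that tends to zero as $L\to\infty$. We can therefore fix $L$, $\nu$ and $c$ such that
\begin{equation}\label{eq:choice}
\chi_c(\nu)=0,\qquad U(L)\,W_0(c)\in\mathcal U,\qquad L>\max\mathcal I,\qquad L\ge8d\,|\mathcal I| .
\end{equation}
The number $\zeta=e^{\ii\nu}$ is a primitive $L$-th root of unity. Put $\alpha_j=0$ for $j\notin\mathcal I$. We will construct a closed reference orbit with word $U(L)W_0(c)$.

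\emph{Step 2: the periodic orbit and its linearization.} For small $\mu\in\R^L$ consider the times $t_j(\mu)=j-\frac12+\mu_j$, $1\le j\le L$. The matrix $I-U(L)$ is invertible. Hence there is a unique $L$-periodic solution $Z^\mu$ of $\dot Z=BZ$ with a jump $X$ at each of these times. Likewise there is a unique $L$-periodic solution $\widetilde Z^\mu$ with the jumps $-\alpha_jX$. The functions
\[
Y_j(\mu)=w^TZ^\mu(t_j(\mu)),\qquad\widetilde Y_j(\mu)=w^T\widetilde Z^\mu(t_j(\mu))
\]
are smooth near $\mu=0$.

The solution $Z^0$ has period $1$. For $|t|<\frac12$ it is given by
\[
p_k(t)=\frac{c_k\sin\omega_kt}{2\sin(\omega_k/2)},\qquad
q_k(t)=-\frac{c_k\cos\omega_kt}{2\sin(\omega_k/2)} .
\]
Since $0<\omega_k<\pi$, the function $Y(t)=w^TZ^0(t)$ on $[-\frac12,\frac12]$ satisfies
\begin{equation}\label{eq:convex}
Y''>0,\qquad Y'(\pm\tfrac12)=\pm s,\qquad\text{where } s=\tfrac12\sum_kc_k^2\omega_k .
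\end{equation}

Let $\Gamma$ be the Jacobian matrix of $(Y_1,\dots,Y_L)$ at $\mu=0$. To compute it, let $\delta_j$ be the first variation, at time $j-\frac12$, of the smooth arc that precedes the $j$-th jump. The sequence $\delta_j$ is $L$-periodic, and
\[
\delta_{j+1}=U(1)(\delta_j-\mu_jBX),\qquad(\Gamma\mu)_j=w^T\delta_j+s\mu_j,\qquad BX=(0,-\Omega c).
\]
Take $\mu_j=e^{\ii j\theta}$ with $\theta\in\frac{2\pi}L\Z$. Then $\delta_j=e^{\ii j\theta}(e^{\ii\theta}-U(1))^{-1}U(1)(0,\Omega c)$. Thus $\mu$ is an eigenvector of $\Gamma$ with eigenvalue
\[
\sum_kc_k^2\omega_k\left(\frac{e^{\ii\theta}\cos\omega_k-1}{e^{2\ii\theta}-2e^{\ii\theta}\cos\omega_k+1}+\frac12\right)
=\frac{\ii}2\,\sin\theta\;\chi_c(\theta).
\]
The numerator of $\chi_c$ is a nonzero polynomial of degree $d-1$ in $\cos\theta$. Therefore at most $2d$ of these $L$ eigenvalues vanish. Since $\Gamma$ is diagonal in the Fourier basis, we obtain three facts.
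\begin{itemize}
\item The range of $\Gamma$ is the orthogonal complement of its kernel.
\item The entries of the orthogonal projection $\Pi$ onto the kernel have modulus at most $2d/L$.
\item By \eqref{eq:choice}, the kernel contains the vectors $(\gamma+\mathrm{Re}(z\zeta^j))_j$ for all $\gamma\in\R$ and $z\in\mathbb C$.
\end{itemize}

\emph{Step 3: prescribing the heights.} Set
\[
N=v^{8L+2},\qquad n=LN,\qquad b=-aY(\tfrac12)+\tfrac12sv .
\]
We take $Z=aZ^\mu+\widetilde Z^\mu$ with $\mu=hm$, where $m\in\Z^L$ is still to be chosen with $|m|=O(v^{4L})$. Since $N$ is odd, each $t_j(\mu)$ is a sampling time. Taylor's formula and $ah=v$ give
\begin{equation}\label{eq:height}
y(t_j(\mu))=\tfrac12sv+v(\Gamma m)_j+\widetilde Y_j(0)+O(1/v),
\end{equation}
because $ah^2|m|^2+h|m|=O(1/v)$.

We first find a vector $\Delta$ in the range of $\Gamma$ such that
\[
\Delta_j=\log(a/\kappa_j)-\tfrac12sv-\widetilde Y_j(0)\qquad(j\in\mathcal I).
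\]
These prescribed values are $-\frac12sv+o(v)$. Write $\Delta=(I-\Pi)f$ with $f$ supported on $\mathcal I$. For such vectors, \eqref{eq:choice} gives $\norm{\Pi f}_\infty\le\frac14\norm f_\infty$. The equations on $\mathcal I$ therefore have a solution with $\norm f_\infty\le\frac43\max_{j\in\mathcal I}|\Delta_j|$, and then
\begin{equation}\label{eq:off}
|\Delta_j|\le\tfrac16sv+o(v)\qquad(j\notin\mathcal I).
\end{equation}
Choose $m^0\in\R^L$ with $v\Gamma m^0=\Delta$ and $|m^0|=O(1)$.

\emph{Step 4: making the times integral.} Let $z\in\mathbb C$ be uniformly distributed on the square $|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le v^{4L}$. Consider the random vector
\[
\big(\mathrm{Re}(z(\zeta^j-1))\big)_{j=1}^{L-1}\in\R^{L-1}.
\]
Its Fourier coefficient at $k\ne0$ is the mean of $e^{2\pi\ii\,\mathrm{Re}(z\Sigma_k)}$, where $\Sigma_k=\sum_{j<L}k_j(\zeta^j-1)$.

Because $L$ is prime, every rational relation among $1,\zeta,\dots,\zeta^{L-1}$ has equal coefficients. The coefficients in $\Sigma_k$ have sum zero and are not all zero, so $\Sigma_k$ is a nonzero algebraic integer. Its $L-1$ Galois images have modulus at most $2\norm k_1$, and their product is a nonzero integer. Hence $|\Sigma_k|\ge(2\norm k_1)^{-(L-2)}$. Integration over the square now bounds the Fourier coefficient by
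\[
v^{-4L}|\Sigma_k|^{-1}=O\big(v^{-4L}|k|^{L-2}\big).
\]

For large $v$, Lemma~\ref{lem:weyl} applies with $l=L-1$, $A=L-2$ and $\delta=v^{-2}$. It gives a $z$ in the square for which every number $m^0_j-m^0_L+\mathrm{Re}(z(\zeta^j-1))$ is within $v^{-2}$ of an integer. Choose $\gamma\in[0,1)$ with $m^0_L+\gamma+\mathrm{Re}\,z\in\Z$. Let $m_j$ be the integer nearest to $m_j^0+\gamma+\mathrm{Re}(z\zeta^j)$. Then $|m|=O(v^{4L})$. Moreover $m-m^0$ is within $O(v^{-2})$ of the kernel of $\Gamma$, so
\[
v\Gamma m=\Delta+O(1/v).
\]

\emph{Step 5: verification.} Put $u_i=1$ and $\beta_i=\alpha_j$ at the sampling time $t_j(\mu)$, and put $u_i=\beta_i=0$ at all other sampling times. Conditions (R1) and (R2) hold, and the orbit is closed. By \eqref{eq:height},
\[
y(t_j(\mu))=\log(a/\kappa_j)+o(1)\qquad(j\in\mathcal I),
\]
so these steps are active. For $j\notin\mathcal I$, \eqref{eq:height} and \eqref{eq:off} give
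\[
\tfrac13sv-o(v)\le y(t_j(\mu))\le\tfrac23sv+o(v),
\]
so these steps are quiet.

It remains to check the sampling times between the jumps. Since $\mu\to0$, each smooth arc of $(y-b)/a$ converges with two derivatives to a translate of $Y$. By \eqref{eq:convex}, for large $v$ the height $y$ is convex between consecutive jumps, and for every $j$
\[
y(t_j(\mu)\pm h)=y(t_j(\mu))-sv+o(v)\le-\tfrac14sv .
\]
By convexity the same upper bound holds at all remaining sampling times. This proves (R4). By \eqref{eq:word}, the word of the orbit is $U(L)W_0(c)\in\mathcal U$.
\end{proof}

\subsection{Closed orbits for $d=1$}

For $d=1$ the function $\chi_c$ has no zero, and a different orbit is needed. We use one that gains speed at each collision, and we close it by time reversal. Energy growth caused by discrete steps across a discontinuity is a known phenomenon; see \citet{arnold2015}. In this subsection $c=\varepsilon$, so that $w=(0,\varepsilon)$ and $X=(-\varepsilon,0)$.

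For $\gamma>0$ and $j\ge1$ define
\[
\theta_j(\gamma)=\arctan\big((2j-1)\gamma\big),\qquad
t_j^0=\theta_1+2(\theta_2+\dots+\theta_j),\qquad
\bar t_j^{\,0}=t_j^0+\theta_{j+1}.
\]

\begin{lemma}\label{lem:half}
Let $\varepsilon>0$ and $L\ge1$, and let $\kappa_j>0$ and $\alpha_j\in\R$ be given for $1\le j\le L$. There is a reference orbit whose endpoints $z_0,z_n$ lie on the line $p=0$ and whose word is
\[
U\big(\bar t_L^{\,0}(1)\big)\,\hat E_L\cdots\hat E_1,\qquad\hat E_j=E_{U(-t_j^0(1))w,\,\kappa_j,\,\alpha_j}.
\]
Its active times tend to $t_j^0(1)$, and its total time tends to $\bar t_L^{\,0}(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the limiting orbit.} For $\gamma$ near $1$ put
\[
q^*=-\frac{\varepsilon}{4\gamma},\qquad p_j^*=\frac{\varepsilon(2j-1)}4,\qquad
Z^*=\Big(0,-\sqrt{(p_1^*)^2+(q^*)^2}\Big).
\]
Start at $Z^*$, follow $\dot p=-q$, $\dot q=p$, and jump by $jX$ at the $j$-th arrival at the line $q=q^*$. We have $p_j^*-j\varepsilon=-p_{j+1}^*$ and $p_j^*/|q^*|=\tan\theta_j$. By induction, the $j$-th arrival occurs at time $t_j^0(\gamma)$ with momentum $p_j^*$, and the momentum next vanishes at time $\bar t_j^{\,0}(\gamma)$. The orbit stays in the half-plane $q\le q^*<0$. Write
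\[
\mathbf t^0(\gamma)=(t_1^0,\dots,t_L^0,\bar t_L^{\,0}).
\]

The rational functions $\theta_1'',\dots,\theta_{L+1}''$ have disjoint nonempty sets of poles, so they are linearly independent. The curve $\mathbf t^0$ is an invertible linear image of $(\theta_1,\dots,\theta_{L+1})$. By analyticity there is $l_0$ such that
\begin{equation}\label{eq:span}
\partial_\gamma^{\,l}\mathbf t^0(1),\quad2\le l\le l_0,\quad\text{span }\R^{L+1}.
\end{equation}
Set $N=v^{l_0(2L+6)}$ and $b=-a\varepsilon q^*$.

\emph{Step 2: prescribing the heights.} Let $\mathbf t=(t_1,\dots,t_L,\bar t)$ be near $\mathbf t^0(\gamma)$. Let $Z$ start at $aZ^*$, jump by $-\alpha_jX$ at time $t_j$, and jump by $aX$ at each of the $j$ times $t_j+h,\dots,t_j+jh$. Writing $Z=(p,q)$, we impose
\begin{equation}\label{eq:shoot}
y(t_j)=-\log(a/\kappa_j)\quad(1\le j\le L),\qquad p(\bar t)=0 .
\end{equation}
After division by $a$, these equations are given by finite sums of trigonometric terms. They are smooth in $\mathbf t$, in $\gamma$, and in the small parameters $h$, $\alpha_j/a$ and $a^{-1}\log(a/\kappa_j)$.

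When the small parameters vanish, $\mathbf t^0(\gamma)$ is a solution. There the Jacobian matrix with respect to $\mathbf t$ is triangular. Its first $L$ diagonal entries are $\varepsilon p_j^*>0$, and the last is the value of $\dot p=-q>0$ at the end of the limiting orbit. By the implicit function theorem, for large $v$ the system \eqref{eq:shoot} has a solution $\mathbf t^v(\gamma)$ on a fixed neighbourhood of $\gamma=1$. Moreover $\mathbf t^v\to\mathbf t^0$ with all derivatives.

\emph{Step 3: making the times integral.} We use van der Corput's lemma \citep[Chapter VIII, Proposition 2]{stein1993}. It states that if $l\ge2$ and a smooth real function $\varphi$ satisfies $|\varphi^{(l)}|\ge\lambda>0$ on an interval, then the integral of $e^{\ii\varphi}$ over that interval has modulus at most $C_l\lambda^{-1/l}$, where $C_l$ depends only on $l$.

By \eqref{eq:span} there is $c_0>0$ with $\max_{2\le l\le l_0}|k^T\partial_\gamma^{\,l}\mathbf t^0(1)|\ge2c_0|k|$ for all $k$. Hence, for large $v$ and each $k\in\Z^{L+1}\setminus\{0\}$, some $l\in[2,l_0]$ satisfies $|k^T\partial_\gamma^{\,l}\mathbf t^v|\ge c_0$ throughout $[1,1+1/v]$. It follows that
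\[
\Big|\,v\int_1^{1+1/v}e^{2\pi\ii Nk^T\mathbf t^v(\gamma)}\,d\gamma\Big|=O\big(vN^{-1/l_0}\big)=O\big(v^{-2L-5}\big),
\]
uniformly in $k$.

Apply Lemma~\ref{lem:weyl} in dimension $L+1$ with $A=0$ and $\delta=v^{-2}$. We obtain $\gamma\in[1,1+1/v]$ such that $N\mathbf t^v(\gamma)$ is within $v^{-2}$ of $(\Z+\frac12)^L\times\Z$. Round $\mathbf t^v(\gamma)$ accordingly. Now every jump occurs at a sampling time, and $\bar t=nh$ for an integer $n$. The equations \eqref{eq:shoot} remain valid up to errors $O(ahv^{-2})=O(1/v)$. Put $z_i=Z(ih)$, and then replace $z_n$ by its projection onto the line $p=0$. Conditions (R1) and (R2) hold.

\emph{Step 4: verification.} Put $u_i=1$ at the jumps by $aX$ and $u_i=0$ elsewhere. Put $\beta_i=\alpha_j$ at time $t_j$ and $\beta_i=0$ elsewhere. The steps at the times $t_j$ are active by \eqref{eq:shoot}.

We have $\dot y=\varepsilon p$. Within $O(h)$ of $t_j$, after $l$ of the large jumps, $p=a(p_j^*-l\varepsilon+o(1))$. Since $y(t_j)=o(v)$, summation gives
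\[
y(t_j-h)=-\varepsilon p_j^*v+o(v),\qquad
y(t_j+lh)=\tfrac14\varepsilon^2v\,l\,(2j+1-2l)+o(v)\quad(1\le l\le j+1).
\]
The leading term of $y(t_j+lh)$ is positive for $1\le l\le j$ and negative for $l=j+1$. All these steps are therefore quiet. Between jumps, $\ddot y=-\varepsilon q>0$, because $q/a$ is uniformly close to the limiting orbit. Also $y(0)$ and $y(\bar t)$ are at most $-a/C$ for some constant $C$. Convexity gives (R4) at the remaining sampling times. Finally $\gamma\to1$, so \eqref{eq:word} is the asserted word.
\end{proof}

\begin{lemma}\label{lem:plane}
If $d=1$, the words of closed reference orbits are dense in $\Symp$.
\end{lemma}

\begin{proof}
\emph{Step 1: closing the orbit.} Let $R(p,q)=(-p,q)$. Then
\[
RU(t)R=U(-t),\qquad RS_fR=S_f^{-1},\qquad RE_{w,\kappa,\alpha}R=E_{w,\kappa,\alpha}^{-1}.
\]
Take an orbit from Lemma~\ref{lem:half}, with word $W$. Its endpoints are fixed by $R$. Extend it by $z_{n+i}=Rz_{n-i}$ for $0\le i\le n$, and give step $2n-1-i$ the labels of step $i$. These two steps have the same defect in (R2). Their heights agree up to $o(1)$, uniformly in $i$, since
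\[
w^TU(h/2)Rz_{i+1}=w^TU(-h/2)z_{i+1}=w^TU(h/2)z_i+o(1).
\]
We obtain a closed reference orbit with word $RW^{-1}RW$.

From now on, all times are evaluated at $\gamma=1$. For $1\le L'<L$ write $W=W_2W_1$, where
\[
W_1=U(\bar t_{L'}^{\,0})\,\hat E_{L'}\cdots\hat E_1,\qquad
W_2=U(\bar t_L^{\,0})\,\hat E_L\cdots\hat E_{L'+1}\,U(-\bar t_{L'}^{\,0}).
\]
Restart the closed orbit at the step nearest to time $\bar t_{L'}^{\,0}$. The result is a closed reference orbit with word
\begin{equation}\label{eq:double}
W_1RW_1^{-1}\;W_2^{-1}RW_2 .
\end{equation}

\emph{Step 2: the pairs $(W_1,W_2)$ are dense in $\Symp\times\Symp$.} The numbers $\pi-2\theta_j=2\arctan\frac1{2j-1}$ are positive, tend to zero, and have a divergent sum. Modulo $2\pi$, the sequence $t_{2j}^0$ therefore moves in one direction by steps that tend to zero and have a divergent sum. Thus every tail of $(t_j^0)$ is dense modulo $2\pi$. The same holds for $(\bar t_j^{\,0})$, because $\theta_j\to\pi/2$.

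Given $F_1,F_2\in\Symp$, Theorem~\ref{thm:gen} provides one $\varepsilon$ and words $V_1,V_2\in\mathcal W_\varepsilon$ close to $F_1,F_2$. Assign the kicks of $V_1$, in order, to indices $j$ for which $U(-t_j^0)w$ is close to the required direction. Choose a later index $L'$ with $U(\bar t_{L'}^{\,0})$ close to $I$. Assign the kicks of $V_2$ in the same way to indices beyond $L'$, and choose a later $L$ with $U(\bar t_L^{\,0})$ close to $I$. At the finitely many unused indices, take $\alpha_j=0$ and $\kappa_j$ very small. Then $(W_1,W_2)$ is as close to $(F_1,F_2)$ as we wish.

\emph{Step 3: conclusion.} Let $F\in\Symp$ and $\rho>0$. By Lemma~\ref{lem:std}(c) there is a compactly supported $g\in\Symp$ equal to $F$ on $\B_\rho$. Choose a translation $\tau$ so far in the $p$-direction that the reflection $R'=\tau^{-1}R\tau$ maps $\B_\rho$ outside the support of $g$. With $F_1=g\tau^{-1}$ and $F_2=\tau$ we get
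\[
F_1RF_1^{-1}\,F_2^{-1}RF_2=gR'g^{-1}R'=F\qquad\text{on }\B_\rho .
\]
By Step 2 and the continuity of composition and inversion, the words \eqref{eq:double} approximate $F$ on $\B_\rho$ in every $C^r$ norm.
\end{proof}

\subsection{Completion of the proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:LA}.}
Let $W$ be the word of a closed reference orbit. By Lemma~\ref{lem:shadow} with $e_v=0$, the wall networks $\psi=\tau_{z_0}^{-1}\circ\Theta\circ\tau_{z_0}$ satisfy $\psi^n\to W$. By Lemmas~\ref{lem:high} and~\ref{lem:plane}, such words are dense in $\Symp$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:G}(i).}
It again suffices to approximate the word $W$ of a closed reference orbit. We first replace the rotation by two shears. Put
\[
D_k=2\sin(\omega_kh/2),\qquad\rho_k=\sqrt{\cos(\omega_kh/2)},\qquad D=\mathrm{diag}(D_k).
\]
Let $\ell(p,q)=(p,q+Dp)$ and $A(p,q)=\ell(p-Dq,q)$. Let $P$ be the symplectic matrix that acts on the plane $(p_k,q_k)$ by
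\[
\begin{pmatrix}\rho_k&D_k/(2\rho_k)\\0&1/\rho_k\end{pmatrix}.
\]
The identities $\cos\omega_kh=1-D_k^2/2$, $\sin\omega_kh=D_k\rho_k^2$ and $\rho_k^4=1-D_k^2/4$ give $AP=PU(h)$. Put $c_k'=\rho_kc_k$ and $w'=(0,c')$, so that $P^Tw'=w$. By \eqref{eq:conj},
\[
A\circ\mathcal N_{w',a,b}=Q\circ\Theta\circ Q^{-1},\qquad\text{where }Q=PU(h/2)\to I .
\]

Now set $\delta_k=2D_k/(ac_k')$, and define an upper gradient module of width $d+1$ by
\[
\mathcal G(p,q)=\Big(p+a\,\sigma(-c'^Tq-b)\,c'-2a\sum_{k=1}^dc_k'\,\sigma(\delta_kq_k)\,e_k,\ q\Big),
\]
where $e_1,\dots,e_d$ is the standard basis. Since $\sigma(-y)=1-\sigma(y)$, the constant term of the first neuron cancels the constant terms of the other $d$. Precisely,
\[
\mathcal G(p,q)=\big(p-a\,\sigma(c'^Tq+b)\,c'-Dq+f(q),\ q\big),\qquad f_k(q)=2ac_k'\,\sigma_3(\delta_kq_k),
\]
where $\sigma_3(y)=\frac12+\frac y4-\sigma(y)$ vanishes to third order at $0$.

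We have $\delta_k=O(h/a)$. On $|q|\le\rho a$, the function $f$ and each of its derivatives are therefore $O(ah^3)$. Moreover $Nah^3=v/N\to0$ by (R1). Thus
\[
\ell\circ\mathcal G=Q\circ\Theta\circ(\id+e_v)\circ Q^{-1},
\]
where $e_v$, the conjugate by $Q$ of the map $(p,q)\mapsto(f(q),0)$, satisfies the hypothesis of Lemma~\ref{lem:shadow}. That lemma and $Q\to I$ give
\[
\big(\tau_{Qz_0}^{-1}\circ\ell\circ\mathcal G\circ\tau_{Qz_0}\big)^n\to W .
\]

Fix a large $v$, and with it $n$. The shear $\ell$ is a limit of lower gradient modules of width $d+1$. Indeed, with $g=-\frac2\delta(D_1,\dots,D_d)$,
\[
\sum_{k=1}^d\frac{4D_k}\delta\,\sigma(\delta p_k)\,e_k+\sigma(g^Tp+b')\,g\ \longrightarrow\ Dp
\]
when first $b'\to\infty$ and then $\delta\to0$. As $n$ is fixed, replacing $\ell$ by such a module changes the $n$-th iterate arbitrarily little. Finally, conjugating a gradient module by a translation changes only its biases. The resulting network is a G-SympNet with two modules of width $d+1$. \qed

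\end{document}
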